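# A Classification of the Analytic Stochastic Differential Equations in $\mathbb{R}^1$ with Elementary Transition Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider time-homogeneous scalar stochastic differential equations with real-analytic coefficients and positive diffusion coefficient, killed if they reach the boundary. We find all those whose transition density is an elementary function of the time step and the two states, even when arbitrary analytic functions of any single one of these variables are admitted. Up to a change of variable and an $h$-transform there are three families: Brownian motion, the Bessel processes of odd dimension, and the Ornstein–Uhlenbeck process together with its transforms by Wronskians of Hermite polynomials. We also prove that the density can be obtained from elementary functions by quadratures only if the associated potential is a Darboux transform of a polynomial of degree at most two. The converse holds when the standardized state space is the whole line.

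**Key Words**

Diffusion Processes, Transition Density, Closed-Form Solutions, Darboux Transformation, Differential Algebra, Simulation.

## 1 Introduction

Consider the stochastic differential equation (SDE)

$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t \tag{1}$$

on an open interval $I$, where $a$ and $b>0$ are real-analytic and $X$ is killed if it leaves $I$. We write $p(\Delta,x,y)$ for its transition density. The properties of $p$ that we use are collected in appendix 1.

When $p$ has a closed form, the likelihood of a discrete sample is explicit and paths can be drawn by inverting the conditional distribution. Nicolau (2004) starts from the observation that explicit solutions are rare and mostly come from linear equations. He therefore estimates $p$ by Monte Carlo, through the Brownian bridge formula of Dacunha-Castelle and Florens-Zmirou (1986), and inverts the estimate. This leaves a prior question unanswered. For which equations is a closed form impossible, as opposed to merely unknown?

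There are many ways of producing solvable models. They include Riccati conditions on the drift (Beneš, 1981), Lie symmetries (Craddock and Platen, 2004), reduction to hypergeometric equations (Albanese and Kuznetsov, 2007) and Darboux transformations (Kuznetsov and Yuan, 2024). Pupasov-Maksimov (2015) gave elementary propagators for the rational extensions of the harmonic oscillator. These works construct examples, or classify the models to which a given method applies, and so they do not exclude a formula of some other shape. Differential Galois theory does give impossibility results, but for the stationary equation at a fixed value of the spectral parameter (Kovacic, 1986, and Acosta-Humánez et al., 2011). The closest converse we know for the transition density itself is due to Iliev (2005), who characterized the potentials whose small-time heat expansion terminates. There the shape of the formula, a Gaussian times a polynomial in time, is prescribed in advance.

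In this article we make no assumption on the shape of the formula. We allow any finite nesting of algebraic operations, exponentials and logarithms, and we give the complete list of the equations (1) whose density can be written in this way. The models in the list are known or are simple variants of known ones. What is new is that there are no others. We then allow quadratures on top of such formulas, which brings in the normal distribution function, and we obtain a necessary condition that is also sufficient on the whole line.

Section 2 states the results and Section 3 applies them to specific equations.

## 2 Deciding whether a non-linear SDE has a closed-form conditional density

We first say what a closed form is. Let $\Omega\subset\mathbb C^3$ be a polydisc centred at a point of $(0,\infty)\times I\times I$. Let $F_0$ be the field generated by all meromorphic functions on $\Omega$ that depend on only one of the variables $\Delta,x,y$.

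An *elementary field* is obtained from $F_0$ by adjoining finitely many meromorphic functions, one after another. Each must be algebraic over the preceding field, or the exponential or a logarithm of one of its elements. We call $p$ *elementary* if, for some $\Omega$, it agrees near the centre with an element of an elementary field.

We say that $p$ is *given by quadratures* if we may also continue with finitely many adjunctions of two kinds: algebraic functions, and functions whose three first partial derivatives lie in the preceding field.

The first class contains every formula built from powers, exponentials, logarithms, and trigonometric functions and their inverses. It also admits any special function of $\Delta$ alone, of $x$ alone or of $y$ alone. The second class contains, in addition, error functions and incomplete gamma functions of elementary arguments.

Both classes are invariant under analytic changes of the state variable, so we may standardize. Put $U(x)=\int^x b^{-1}$. The process $Y=U(X)$ has state space $J=U(I)$ and solves $dY_t=\alpha(Y_t)\,dt+dW_t$, where $\alpha=(a/b-b'/2)\circ U^{-1}$. Define

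$$V=\alpha^2+\alpha',\qquad L=\partial^2-V. \tag{2}$$

The function $g$ in the bridge formula of Nicolau (2004) is $-V/2$. Drifts on $J$ with the same $V$, up to an additive constant, correspond to $h$-transforms of one another.

For a finite set $\sigma\subset\{0,1,2,\dots\}$, let $H_\sigma$ be the Wronskian of the Hermite polynomials $H_k$, $k\in\sigma$, with $H_\emptyset=1$.

**Proposition 1** *Let $a$ and $b>0$ be real-analytic on $I$. The density $p$ is elementary if and only if, after a translation and possibly a reflection of $J$, one of the following holds for some real $\mu$:*

*(a) $J=\mathbb R$ and $V=\mu$;*

*(b) $J=(0,\infty)$ and $V(x)=\mu+\nu(\nu+1)/x^2$, with $\nu\in\{0,1,2,\dots\}$;*

*(c) $J=\mathbb R$ or $J=(0,\infty)$, and for some $\omega>0$ and some $\sigma$*

$$V(x)=\mu+\omega^2x^2-2\,\frac{d^2}{dx^2}\log H_\sigma(\sqrt\omega\,x).$$

**Proof.** See appendix 2.

**Corollary 1** *Suppose in addition that $X$ is ergodic, with unattainable boundaries. Then $p$ is elementary if and only if, after a translation and possibly a reflection, $J$ is $\mathbb R$ or $(0,\infty)$ and*

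$$\alpha(x)=-\omega x+\frac{d}{dx}\log\frac{H_{\sigma\cup\{n\}}(\sqrt\omega\,x)}{H_\sigma(\sqrt\omega\,x)}$$

*for some $\omega>0$, some $\sigma$ and some non-negative integer $n\notin\sigma$.*

**Proof.** See appendix 2.

We call $V$ a *Darboux transform* of $V_0$ if $LP=P(\partial^2-V_0)$ for some non-zero differential operator $P$ with complex-valued analytic coefficients on $J$. For a linear drift, $V$ is itself a polynomial of degree at most two.

**Proposition 2** *Let $a$ and $b>0$ be real-analytic on $I$. If $p$ is given by quadratures, then $V$ is a Darboux transform of a complex polynomial of degree at most two. If $J=\mathbb R$, the converse also holds.*

**Proof.** See appendix 2.

Remarks:

(i) The propositions give quick tests. If $p$ is given by quadratures, then $V$ continues meromorphically to $\mathbb C$, and each principal part is $\nu(\nu+1)/(x-x_0)^2$ with $\nu$ a positive integer (lemma 5). If $p$ is elementary, then $V$ is rational and $J$ is unbounded.

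(ii) The results concern formulas in all three variables. They do not address formulas valid for one starting point only. Infinite series, Bessel functions of general order with an argument such as $xy/\Delta$, and exponentials of quadratures are not among the permitted operations.

(iii) The proof uses the backward and forward equations together. Their solutions cannot be singular along a non-characteristic hypersurface, a principle that goes back to Zerner (1971). We use an algebraic form of it to dismantle a formula one layer at a time, in the manner of Liouville (see Rosenlicht, 1972). What remains is a finite sum of differential operators applied to Gaussians. The commutator arguments for these operators are in the spirit of Duistermaat and Grünbaum (1986).

## 3 Examples

Our first example is $dX_t=a(X_t)\,dt+dW_t$ on $\mathbb R$, with $a$ an entire function. Here $p$ is given by quadratures if and only if $a$ is affine. To see the necessity, use proposition 2 and lemma 5 to write $V=V_0-2(\log\mathcal W)''$, with $\mathcal W$ entire of order at most two. Since $V$ is entire, $\mathcal W$ has no zeros, so $V$ is a polynomial of degree at most two. Then $\exp\int a$ is a zero-free solution of $f''=Vf$ of order at most two, and $a$ is affine. This excludes $dX_t=-X_t^3\,dt+dW_t$, the double-well model and the sine diffusion.

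The second example is the stationary local martingale $dX_t=(1+X_t^2)^\gamma\,dW_t$ with $\gamma>1/2$. The interval $J$ is bounded, so $p$ is not elementary. The same reason excludes every Wright–Fisher diffusion with analytic drift.

The case $\gamma=1$ is the one simulated by Nicolau (2004). There $J=(-\pi/2,\pi/2)$ and $g\equiv1/2$. An unrestricted bridge expectation would equal $e^{\Delta/2}$ and give an elementary density, so it cannot be exact. The bridge has to be killed at $\pm\pi/2$, which produces a theta series.

For the square-root process $dX_t=\kappa(\theta-X_t)\,dt+\varsigma\sqrt{X_t}\,dW_t$ with positive parameters, put $\delta=4\kappa\theta/\varsigma^2$. Then

$$V(x)=\frac{\kappa^2x^2}{4}+\frac{(\delta-1)(\delta-3)}{4x^2}-\frac{\kappa\delta}{2}.$$

If $\delta$ is an odd integer, we are in case (c) with $\sigma=\{1,3,\dots,\delta-4\}$, which is empty for $\delta\le3$. For every other $\delta$, remark (i) shows that $p$ is not given by quadratures.

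The equation $dX_t=-\theta\tanh X_t\,dt+dW_t$ separates the two classes. It has $V=\theta^2-\theta(\theta+1)/\cosh^2x$. Its density is elementary only for $\theta\in\{0,-1\}$. It is given by quadratures exactly when $\theta$ is an integer, and $P$ is then a product of operators $\partial-k\tanh x$.

Finally, $\sigma=\{1,2\}$ and $n=0$ in corollary 1 give the ergodic equation

$$dX_t=-\Big(X_t+\frac{4X_t}{1+2X_t^2}\Big)dt+dW_t .$$

Let $z=e^{-\Delta}$, and let $p_0$ be the density of $dX_t=-X_t\,dt+dW_t$. Then (compare Pupasov-Maksimov, 2015)

$$p(\Delta,x,y)=p_0(\Delta,x,y)\,\frac{z^2(1+2x^2)(1+2y^2)+2(1-z^2)(1-2zxy)}{(1+2y^2)^2}.$$

## Appendix 1

From now on $x,y\in J$. Let $G=\int\alpha$, let $p_Y$ be the transition density of $Y$, and put

$$K(t,x,y)=e^{G(x)-G(y)}\,p_Y(2t,x,y).$$

Then $K$ is elementary, or given by quadratures, exactly when $p$ is.

Since $Le^G=0$, the operator $-L$ is non-negative on $C_c^\infty(J)$. Let $-\mathcal L$ be its Friedrichs extension. The function $K$ is the kernel of $e^{t\mathcal L}$. It is real-analytic, extends holomorphically to $\operatorname{Re}t>0$, and satisfies

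$$K_t=L_xK=L_yK. \tag{3}$$

For $x,y$ close to any given point of $J$ we have (Molchanov, 1975, and Hsu, 1995)

$$K(t,x,y)\sim(4\pi t)^{-1/2}e^{-(x-y)^2/4t}\qquad(t\downarrow0). \tag{4}$$

If $V$ is bounded below on $J$, the Feynman–Kac formula bounds $K$ by $e^{Ct}$ times the Dirichlet heat kernel of $J$. In that case $K\to0$ as $x$ tends to a finite endpoint.

## Appendix 2

A *solution* means a function $\Phi$ satisfying both equations (3). It is *trivial* if $q(\partial_t)\Phi=0$ for some non-zero polynomial $q$. By (4) and analyticity, $K$ is not trivial. Every statement about $x$ below has a mirror image in $y$.

For a non-zero solution put $w=\Phi_x/\Phi$. Then

$$\Phi_t/\Phi=w_x+w^2-V(x),\qquad w_t=w_{xx}+2ww_x-V'(x). \tag{5}$$

Suppose that a valuation $v$ satisfies $v(V(x))\ge0$ and $v(f_t),v(f_x)\ge v(f)$ for all $f$. Then

$$v(w_x)\ge0. \tag{6}$$

This is clear if $v(w)\ge0$. Otherwise it follows on dividing the second equation in (5) by $w$.

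**The algebraic setting.** We work in an algebraic closure of the field of meromorphic functions on $\Omega$. The three derivations extend uniquely, and the constants are $\mathbb C$. Any finitely many elements can be realized as holomorphic functions on a smaller polydisc with real centre.

Let $T,S_1,S_2$ be the subfields of elements depending only on $t$, only on $x$ and only on $y$. They are algebraically closed and generate the ring $R_0=T\otimes_{\mathbb C}S_1\otimes_{\mathbb C}S_2$. Let $E_0$ be the algebraic closure of its fraction field.

Let $E$ be the algebraic closure of an elementary field. For a subfield $k$, let $\Lambda(k)$ be the space of forms $du+\sum\lambda_i\,dr_i/r_i$ with $u\in k$, $r_i\in k^\times$ and $\lambda_i\in\mathbb C$. Define recursively

$$\Theta_j=\{\theta\in E:d\theta\in\Lambda(E_j)\},\qquad \Xi_j=\{\xi\in E^\times:d\xi/\xi\in\Lambda(E_j)\}.$$

Let $R_{j+1}$ be the ring generated by $\Theta_j$ and $\Xi_j$, and let $E_{j+1}$ be the algebraic closure of its fraction field. Then $E=E_j$ for large $j$. Choose a $\mathbb C$-basis $(\theta_k)$ of $\Theta_j/E_j$ and a $\mathbb Q$-basis $(\xi_k)$ of $\Xi_j/E_j^\times$. By (A) in appendix 3 they are algebraically independent, so

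$$R_{j+1}=E_j[\theta_1,\dots,\theta_m][\xi_1^{\mathbb Q},\dots,\xi_n^{\mathbb Q}]. \tag{7}$$

**Lemma 1** *Let $R$ be one of the rings $R_j$. Alternatively, let $R=k[\theta]$, where $k\supset E_0$ is an algebraically closed differential subfield, $\theta\notin k$, and $d\theta$ has coefficients in $k$. Let $F$ be the fraction field of $R$.*

*(i) No non-zero proper ideal of $R$ is stable under both $\partial_x$ and $\partial_y$.*

*(ii) The local rings at primes of height one are discrete valuation rings, and their intersection is $R$. An element algebraic over $F$ and unramified at all these primes lies in $F$.*

*(iii) The units of $R_0$ are the non-zero products $f_1(t)f_2(x)f_3(y)$. The units of $R_{j+1}$ are the elements of $\Xi_j$.*

**Proof.** (i) In a non-zero stable ideal of (7), consider the non-zero elements involving the fewest monomials in the $\xi_k$. Multiplying by a unit, we may assume that one of these monomials is $1$. Among such elements choose $f$ for which the coefficient of $1$, a polynomial in the $\theta_k$, has the least leading monomial in a degree ordering. Make that polynomial monic. Minimality gives $f_x=f_y=0$, so $f\in T$ is a unit. The ring $k[\theta]$ is treated in the same way.

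In a non-zero stable ideal of $R_0$, take a shortest non-zero sum $f=\sum s_if_i$ with $s_i\in S_1$ and $f_i\in T\otimes S_2$, normalized by $s_1=1$. Then $f_x=0$, so the ideal meets $T\otimes S_2$ non-trivially. Repeating the argument with $y$ gives a non-zero element of $T$.

(ii) The ring $R$ is a directed union of regular noetherian rings: tensor products of finitely generated fields, or rings (7) with bounded denominators. The inclusions are faithfully flat and preserve uniformizers. This gives the first sentence.

For $R_0$, an algebraic element defines a finite covering of a product of three smooth complex varieties. If the element is unramified, no component of the branch divisor dominates all three factors. After shrinking the factors, (B) shows that the covering is dominated by a product of coverings. Since $T,S_1,S_2$ are algebraically closed, the element lies in $F$. For the other rings, apply (B) to a torus times an affine space.

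(iii) This follows from (C) and from (7). ∎

**Local expansions.** Fix a prime of height one, with valuation $v$ and uniformizer $z$. By lemma 1(i), $z_x$ or $z_y$ is a unit, and by symmetry we suppose that $z_x$ is. Let $\hat F$ be the completion of the maximal unramified extension of $F$. The derivations extend to $\hat F$ and preserve its integers.

Under any embedding, finitely many elements algebraic over $F$ lie in some $\hat F(z^{1/N})=\bigoplus_{i<N}z^{i/N}\hat F$. An element is unramified if it lies in $\hat F$ for every embedding. If $v(f)=e$, then $f_x=e\,fz_x/z$ plus terms of order greater than $e-1$.

Let $\mathcal H=\partial_x^2+h_1\partial_x+h_0-\partial_t$ with $h_0,h_1\in R$. This operator preserves each $z^{i/N}\hat F$ and the integers of $\hat F$. Also $v(\mathcal Hf)=v(f)-2$ unless $v(f)\in\{0,1\}$. Hence:

- (H1) If $\mathcal Hf\in\hat F$, then $f\in\hat F$.
- (H2) If $\mathcal Hf=0$ and $f\ne0$, then $v(f)\in\{0,1\}$.
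- (H3) If $f\in\hat F$, then $v(\mathcal Hf)\notin\{-1,-2\}$.

**Lemma 2** *If $\Phi\in\Xi_j$ is a solution, then*

$$d\Phi/\Phi=dc/c+du+\sum\lambda_i\,d\epsilon_i/\epsilon_i,$$

*where $c,u\in R_j$ and the $\epsilon_i$ are units of $R_j$.*

**Proof.** Take $R=R_j$ and work at a prime as above. If $v(w)<-1$, the term $2ww_x$ in (5) has strictly lower order than all the others, which is impossible. So $w=\rho z_x/z$ plus terms of order greater than $-1$. The terms of order $-3$ in (5) give $\rho=\rho^2$ in the residue field, and we take $\rho\in\{0,1\}$.

Write $w=w_0+w_1$, where $w_0\in\hat F$ and $w_1$ collects the fractional powers. Suppose that $w_1\neq0$, and let $e=v(w_1)$, a non-integer greater than $-1$. The terms of (5) involving $w_1$ have leading part $(e-1)(e+2\rho)\,w_1z_x^2/z^2$, which is non-zero and of non-integer order. The other terms lie in $\hat F$, a contradiction. So $w\in\hat F$.

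By (5), $\Phi_t/\Phi\in\hat F$. The fractional part of $\Phi_y/\Phi$ is annihilated by $\partial_x$, because $(\Phi_y/\Phi)_x=w_y$, and so it vanishes. By lemma 1(ii), $d\Phi/\Phi$ has coefficients in $F$.

Averaging over a Galois group, we get $d\Phi/\Phi=du+\sum_{i\ge0}\lambda_i\,dr_i/r_i$ with $u,r_i\in F$. We can arrange that $\lambda_0=1/N$ and that $1,\lambda_1,\lambda_2,\dots$ are independent over $\mathbb Q$. At each prime, $v(w)\ge-1$ forces $v(u)\ge0$, and then $\sum\lambda_iv(r_i)=\rho$. Thus $v(r_i)=0$ for $i\ge1$, and $v(r_0)=N\rho$. By lemma 1(ii), $u$ and $c=r_0^{1/N}$ belong to $R$, and the other $r_i$ are units. ∎

**Lemma 3** *Let $\Psi\in\Xi_j$ and $f\in E_j[\theta_1,\dots,\theta_m]$, in the notation of (7). If $\Psi f$ is a solution, then $f\in E_j$.*

**Proof.** Suppose that $f$ has positive degree. The operators $\partial/\partial\theta_k$ commute with the three derivations, so we may assume that $f=c_0+\sum c_k\theta_k$ has degree one. Each $\Psi c_k$ with $k\ge1$ is then a solution.

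After a linear change of the $\theta_k$, and omitting those that do not occur, the $c_k$ with $k\ge1$ are independent over $\mathbb C$. After subtracting elements of $E_j$, each $d\theta_k$ is a combination of forms $dr/r$. By lemma 2 applied to $\Psi c_1$, we may move a factor from $\Psi$ to $f$ so that $d\Psi/\Psi$ has coefficients in $R=R_j$. Then $\mathcal H=\Psi^{-1}(L_x-\partial_t)\Psi$ has the form considered above. By (H1), (H2) and lemma 1(ii), $c_k\in R$ for $k\ge1$.

Work at a prime. Each $r$ is the product of a rational power of $z$, a unit of $\hat F$, and an element $1+h$ with $v(h)>0$. The series $\log(1+h)$ converges. So there are $g_k\in\hat F(z^{1/N})$ such that $\tilde\theta_k=\theta_k-g_k$ satisfies

$$d\tilde\theta_k=\rho_k\,dz/z+\eta_k ,$$

where $\rho_k\in\mathbb C$ and $\eta_k$ has integral coefficients in $\hat F$. Write $f=g+\sum c_k\tilde\theta_k$ and $c=\sum\rho_kc_k$. The equation $\mathcal Hf=0$ shows that $\mathcal Hg\in\hat F$, so $g\in\hat F$ by (H1). More precisely,

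$$-\mathcal Hg=2c_xz_x/z-cz_x^2/z^2+O(c/z)+O(1).$$

If $c\ne0$, then $v(c)\in\{0,1\}$ by (H2), and the right side has order exactly $v(c)-2$. This contradicts (H3). Hence $c=0$, and all the $\rho_k$ vanish.

Since the $c_k$ are independent over the constants, there is $M\in F[\partial_t,\partial_x,\partial_y]$ with $Mc_1=1$ and $Mc_k=0$ for $k>1$. Then $\chi=Mf$ belongs to $\theta_1+E_j$. Locally it belongs to $\tilde\theta_1+\hat F$. Therefore $d\chi$ is unramified at every prime and has coefficients in $F$.

Write $d\chi=ds+\sum\lambda_i\,dr_i/r_i$ with $s,r_i\in E_j$ and the $\lambda_i$ independent over $\mathbb Q$. Since $\rho_1=0$ for every prime and every embedding, all $v(r_i)$ vanish. So the norms of the $r_i$ are units of $R$. Averaging gives

$$d(\chi-\tilde s)=\sum\tilde\lambda_i\,d\epsilon_i/\epsilon_i,\qquad\tilde s\in F,\quad\epsilon_i\in R^\times .$$

Now use lemma 1(iii). If $j\ge1$, then $\chi-\tilde s\in\Theta_{j-1}\subset E_j$. If $j=0$, then $\chi-\tilde s$ is a sum of three functions of one variable. Freezing the other two variables shows that they belong to $T$, $S_1$ and $S_2$. In both cases $\theta_1\in E_j$, a contradiction. ∎

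**Lemma 4** *On a smaller polydisc, every solution in $E$ is a finite sum of solutions $e^uc$, where $u$ and $c$ are finite sums of products $f_1(t)f_2(x)f_3(y)$.*

**Proof.** A non-zero element of $E$ lies in $\Xi_j$ for large $j$. For solutions in $\Xi_0$ the claim follows from lemma 2 and lemma 1(iii). It remains to show that a solution $\Phi\in\Xi_{j+1}$ is a sum of solutions in $\Xi_j$.

By lemma 2, $d\Phi/\Phi=dc/c+du+\eta$ with $c,u\in R_{j+1}$ and $\eta\in\Lambda(E_j)$. Give real weights to the $\xi_k$ and a common non-negative weight to the $\theta_k$. Minus the weighted degree is a valuation to which (6) applies, and $c_x/c$ has non-negative value. So $u_{xx}$ has degree at most zero for every choice of weights. Hence $u_{xx}\in E_j$, and likewise $u_{yy}\in E_j$.

An element annihilated by $\partial_x^2$ and $\partial_y^2$ lies in $T[x,y]\subset E_0$. Apply this to the homogeneous components of $u$ with respect to the $\xi_k$, and then to the derivatives $\partial u/\partial\theta_k$. It gives $u=u_0+\sum g_k\theta_k$ with $u_0\in E_j$ and $g_k\in T[x,y]$.

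Now use the total degree in the $\theta_k$. The quotient $\Phi_t/\Phi$ has degree at most one. By (5), $w$ has degree at most zero, and then so does $\Phi_t/\Phi$. The same holds for $\Phi_y/\Phi$. Therefore the $g_k$ are constants, and $\Psi=\Phi/c\in\Xi_j$.

Expand $c$ in monomials $\xi$ in the $\xi_k$, say $c=\sum\xi f_\xi(\theta)$. The derivations respect this grading, so each $\Psi\xi f_\xi$ is a solution. By lemma 3, $f_\xi\in E_j$. ∎

For a differential operator $Q$ in $x$, let $Q^*$ be the formal transpose.

**Lemma 5** *Let $L_i=\partial^2-V_i$ for $i=1,2$.*

*(i) If $Q'(t)=L_2Q(t)-Q(t)L_1$, the coefficients of $Q$ continue analytically in $x$ along any interval on which $V_1$ and $V_2$ are analytic. They are polynomials in $x$ if $V_1$ and $V_2$ are.*

*(ii) If $L_2P=PL_1$ and $P\ne0$, then $P$ has constant leading coefficient. Also $V_2=V_1-2(\log\mathcal W)''$, where $\mathcal W$ is the Wronskian of a basis of $\ker P$. There is a polynomial $q$ with $PP^*=q(L_2)$ and $P^*P=q(L_1)$.*

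*(iii) Let $V$ be a Darboux transform of a polynomial $V_0$ of degree at most two. Then $V_0$ is unique up to an additive constant, and $\mathcal W$ is entire of order at most two. For every polynomial $q\ne0$, the solutions of $q(L)f=0$ are meromorphic on $\mathbb C$. Each principal part of $V$ is $\nu(\nu+1)/(x-x_0)^2$, with $\nu$ a positive integer.*

**Proof.** Let $Q=\sum q_i\partial^i$. The coefficient of $\partial^{i+1}$ in the equation reads

$$2\partial_xq_i=(\partial_t-\partial_x^2+V_2)q_{i+1}-\sum_{m>i}\binom{m}{i+1}q_mV_1^{(m-i-1)}.$$

Descending induction gives (i). The two highest cases give the first two assertions of (ii). The operator $PP^*$ equals its transpose and commutes with $L_2$. It therefore has even order and constant leading coefficient, and subtracting powers of $L_2$ gives $PP^*=q(L_2)$. Then $PP^*P=Pq(L_1)$ gives $P^*P=q(L_1)$.

For (iii), suppose that $P_1$ and $P_2$ intertwine $L_1$ and $L_2$ with $L$, where $V_1$ and $V_2$ have degree at most two. Then $Q=P_2^*P_1$ has polynomial coefficients by (i), and $[L_1,Q]=(V_2-V_1)Q$. Commutation with $L_1$ does not raise the total degree in $(x,\partial)$, so $V_2-V_1$ is constant.

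Put $L_0=\partial^2-V_0$. The space $\ker P$ is stable under $L_0$, so it consists of entire functions of order at most two. Thus $V$ and the coefficients of $P$ are meromorphic, and the principal parts of $V$ are multiples of $(x-x_0)^{-2}$. For all but finitely many $\lambda$, the operator $P$ maps $\ker(L_0-\lambda)$ onto $\ker(L-\lambda)$. Hence the monodromy of $L-\lambda$ is trivial for these $\lambda$, and by continuity for all $\lambda$. The local exponents are therefore integers $-\nu$ and $\nu+1$. Differentiation in $\lambda$ gives the assertion on $q(L)$. ∎

**Lemma 6** *A solution $\Phi=e^uc$ as in lemma 4 is either trivial or a finite sum*

$$\Phi=\sum_id_i(y)\,P_i(t)\,\Gamma(t,x,y) \tag{8}$$

*with the following properties, for some $L_0=\partial^2-Ax^2-Bx$.*

*(i) $\Gamma_t=L_0\Gamma$, where $L_0$ acts in $x$.*

*(ii) The $P_i(t)$ are differential operators in $x$. They are entire in $t$ and satisfy $P_i'=LP_i-P_iL_0$. Moreover $V$ is a Darboux transform of $Ax^2+Bx+C$ for some constant $C$.*

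*(iii) $\log\Gamma$ is quadratic in $(x,y)$ and continues analytically in $t$ outside a discrete set. Each branch of $\Gamma$ is either holomorphic at $t=0$ or equal to a constant times*

$$t^{-1/2}e^{-(x-\varepsilon y-s)^2/4t}\,(1+O(t)),$$

*where $\varepsilon=\pm1$, $s\in\mathbb C$ and the last factor is holomorphic.*

**Proof.** We shrink the polydisc when necessary, and move exponentials of functions of one variable from $e^u$ to $c$.

By a *$y$-place* we mean a valuation $v$ of the field of meromorphic functions of $y$ that is trivial on $\mathbb C$ and has residue field $\mathbb C$. By the extension theorem for places, every non-constant function has negative value at some $y$-place. Write $f=\sum f_i(t,x)s_i(y)$ with $f_1\ne0$ and $v(s_1)<v(s_2)<\cdots$. Put $v(f)=v(s_1)$ and $\bar f=f_1$. This defines a valuation to which (6) applies. Such a finite sum is independent of $y$ if it has non-negative value at every $y$-place. We define $x$-places and $t$-places in the same way.

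By (6), $u_{xx}$ is independent of $y$, and $u_{yy}$ is independent of $x$. Hence

$$u=\beta(t)xy+u_1(t,x)+u_2(t,y).$$

Suppose that $\beta=0$. Then $v(w)\ge0$ at every $y$-place, and (5) gives $v(u_t)\ge0$. So $u_{ty}=0$, and likewise $u_{tx}=0$. Thus $\Phi=\sum f_i(t)g_i(x,y)$, and we take this sum of minimal length. The equation $\Phi_t=L_x\Phi$ shows that the span of the $f_i$ is stable under $\partial_t$. So $\Phi$ is trivial.

Suppose now that $\beta\ne0$, and take a $y$-place with $v(y)<0$. We have $w=\beta y+u_{1,x}+c_x/c$. Dividing the second equation in (5) by $y$ and taking residues gives

$$u_{1,xx}-\beta'/2\beta=-(\bar c_x/\bar c)_x .$$

The right side has non-negative value at every $t$-place, so the left side is independent of $t$. Together with the mirror argument, this lets us assume that

$$u=\kappa(t)(x^2+y^2)+\beta(t)xy+\gamma_1(t)x+\gamma_2(t)y,\qquad\beta'=4\kappa\beta .$$

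The terms of order $y^2$ and $y$ in the first equation of (5) now give $\kappa'=\beta^2$ and $\gamma_2'-2\beta\gamma_1=2\beta\,\bar c_x/\bar c$. So $\bar c_x/\bar c$ depends only on $t$. It has non-negative value at every $t$-place, and is therefore constant. We absorb this constant into $\gamma_1$, and do the same for $\gamma_2$. The result is

$$\kappa'=\beta^2,\qquad\beta'=4\kappa\beta,\qquad\gamma_1'=2\beta\gamma_2,\qquad\gamma_2'=2\beta\gamma_1 .$$

It follows that $A=4\kappa^2-\beta^2$ and $B=4\kappa\gamma_1-2\beta\gamma_2$ are constant. Put $\Gamma=e^{u+\gamma_0(t)}$ with $\gamma_0'=2\kappa+\gamma_1^2$. Substitution gives (i).

With $\omega^2=A$, the system has the solutions

$$\kappa=-\frac\omega2\coth2\omega(t-t_*),\qquad\beta=\frac{\pm\omega}{\sinh2\omega(t-t_*)}.$$

The functions $\gamma_1+\gamma_2$ and $\gamma_1-\gamma_2$ are multiples of $\tanh\omega(t-t_*)$ and its reciprocal, in some order. For $A=0$ we take the limiting forms. If $t=0$ is a pole of $\kappa$, all four functions are odd in $t$. Their principal parts are

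$$\kappa:\ -\frac1{4t},\qquad\beta:\ \frac{\varepsilon}{2t},\qquad\gamma_1:\ \frac{s}{2t},\qquad\gamma_2:\ -\frac{\varepsilon s}{2t},$$

for some $s$. This gives (iii).

Write $\Phi/\Gamma=\sum d_i(y)\pi_i$, where the $d_i$ are independent over $\mathbb C(y)$ and the $\pi_i$ are polynomials in $y$. The operator $\Gamma^{-1}(L_x-\partial_t)\Gamma$ has coefficients polynomial in $y$. So each $\pi_i\Gamma$ satisfies the equation in $x$.

Now $\Gamma^{-1}\partial_x^n\Gamma$ is a polynomial in $y$ with leading term $(\beta y)^n$. Hence $\pi_i\Gamma=P_i(t)\Gamma$ for a unique operator $P_i(t)$ whose coefficients do not depend on $y$. Uniqueness also gives $P_i'=LP_i-P_iL_0$.

The coefficients of $P_i(t)$ are finite sums of products $f_1(t)f_2(x)$. So the operators $P_i(t)$ span a finite-dimensional space, which is stable under $\mathcal A:P\mapsto LP-PL_0$. Therefore $P_i(t)=e^{(t-t_0)\mathcal A}P_i(t_0)$ is entire in $t$. An eigenvector of $\mathcal A$ satisfies $LP=P(L_0-C)$ for some $C$, and extends to $J$ by lemma 5(i). This proves (ii). ∎

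**Proof of proposition 2** Let $k$ and $\theta$ be as in lemma 1, and let $\Phi$ be a non-trivial solution algebraic over $k(\theta)$. By (H1), (H2) and lemma 1(ii), $\Phi\in k[\theta]$. Its leading coefficient is a solution in $k$. If that coefficient is annihilated by $q(\partial_t)$, then $q(\partial_t)\Phi$ is a non-trivial solution of lower degree. By induction, $k$ contains a non-trivial solution.

Starting from $K$, we remove the quadratures one at a time in this way and reach a non-trivial solution in $E$. Lemmas 4 and 6 then show that $V$ is a Darboux transform of a polynomial of degree at most two.

Conversely, let $J=\mathbb R$ and $LP=PL_0$, where $L_0=\partial^2-V_0$ and $\deg V_0\le2$. Complex conjugation and lemma 5(iii) show that $V_0$ is real up to an additive constant. By lemma 5(i), $\bar P^*P$ has polynomial coefficients. For $f\in C_c^\infty$ we have $\|Pf\|^2=\int\bar f\,\bar P^*Pf$. So $P$, and with it $LP=PL_0$, maps the Schwartz space continuously into $L^2$. Hence $P$ maps the Schwartz space into the domain of $\mathcal L$.

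The group $e^{isL_0}$ acts smoothly on the Schwartz space. For small $s\ne0$ its kernel is $\Gamma(is,x,y)$, where $\Gamma$ is the Gaussian given by Mehler's formula. Uniqueness for the Schrödinger equation gives $e^{is\mathcal L}P=Pe^{isL_0}$. Compose on the right with $P^*$, and use $PP^*=q(L)$. Pair with compactly supported test functions and continue analytically from $t=is$ to small $t>0$. We obtain $q(\partial_t)K=P_xP_y\Gamma$, which is elementary.

It remains to invert each factor $\partial_t-\lambda$ of $q(\partial_t)$. Let $\Phi$ be a solution and $\tilde\Phi=(\partial_t-\lambda)\Phi$. Take $f_1,f_2\in\ker(L-\lambda)$ with Wronskian one, and put $D_i=f_i\partial-f_i'$. Then $\partial D_i=f_i(L-\lambda)$. So the first partial derivatives of the four functions $e^{-\lambda t}D_{i,x}D_{j,y}\Phi$ lie in the differential field generated by $\tilde\Phi$ over $F_0$. Since $f_2D_1-f_1D_2=1$, the function $\Phi$ is a linear combination of these four functions over $F_0$. ∎

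**Proof of proposition 1** Steps 1 to 4 prove necessity, and step 5 proves sufficiency.

*Step 1. The form of $K$ near $t=0$.* By lemmas 4 and 6, $K$ is the sum of a trivial solution and finitely many solutions (8). At least one of the latter occurs. By lemma 5(iii) they all have the same $A$ and $B$.

Fix $V_0=Ax^2+Bx+C$ and a monic $P$ of least order with $LP=PL_0$, where now $L_0=\partial^2-V_0$. Moving a factor $e^{-Ct}$ between $P_i$ and $\Gamma$, we may use this $L_0$ in every term (8).

The trivial solution is annihilated by some $q(\partial_t)$, and hence by $q(L_x)$. So it is entire in $t$ and, by lemma 5(iii), meromorphic in $x$. We can therefore continue the decomposition to all $x\in J$ and, through $\operatorname{Re}t>0$, to small positive $t$. The variable $y$ stays near a point $y_0\in J$. Grouping terms by lemma 6(iii), we get

$$K=K_0+t^{-1/2}\sum_{(\varepsilon,s)\in\Sigma}e^{-(x-\varepsilon y-s)^2/4t}\,h^{\varepsilon,s}(t,x,y). \tag{9}$$

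Here $\Sigma$ is finite, $K_0$ is holomorphic at $t=0$, and each $h^{\varepsilon,s}\not\equiv0$ is meromorphic at $t=0$. Every summand is a solution.

We use the following fact. A finite sum $\sum C_it^{m_i}e^{-\zeta_i/t}(1+o(1))$, with $C_i\ne0$, real $m_i$ and distinct $\zeta_i$, is not negligible relative to its largest term as $t\downarrow0$. Indeed, a non-zero trigonometric sum in $1/t$ has positive mean square.

For generic real $x,y$ near $y_0$, the exponents in (9) are distinct. Only $(\varepsilon,s)=(1,0)$ can give an exponent with real part $(x-y)^2$. Comparison with (4) shows that $(1,0)\in\Sigma$, and that $h^{1,0}$ is holomorphic at $t=0$ with value $(4\pi)^{-1/2}$.

*Step 2. The potential is rational.* The summand of (9) indexed by $(1,0)$ is a sum of terms $d_i(y)P_i(t)\Gamma_i$. We may normalize $\Gamma_i=(4\pi t)^{-1/2}e^{-(x-y)^2/4t}(1+O(t))$. Integrate this summand against a test function of $y$ supported near $y_0$, and let $t\downarrow0$. Step 1 gives the operator identity

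$$\sum_iP_i(0)\circ d_i=1 .$$

The operators $Q_i(t)=P^*P_i(t)$ satisfy $Q_i'=[L_0,Q_i]$. By lemma 5(i) they have polynomial coefficients. Multiplying the identity on the left by $P^*$ and transposing, we find

$$P=\sum_id_i\,Q_i(0)^*,\qquad Q_i(0)^*=P_i(0)^*P .$$

Hence $\ker P=\bigcap_i\ker Q_i(0)^*$. So $P$ is the monic greatest common right divisor of the $Q_i(0)^*$ in $\mathbb C(x)[\partial]$, and has rational coefficients.

In particular $\mathcal W'/\mathcal W$ is rational. By lemma 5,

$$V=Ax^2+Bx+\mu+\sum_i\frac{\nu_i(\nu_i+1)}{(x-x_i)^2}, \tag{10}$$

with a finite sum and positive integers $\nu_i$. The constants $A,B,\mu$ are real because $V$ is. For every term (8), the product $P^*P_i(t)$ has polynomial coefficients, so $P_i(t)$ has rational ones. Thus all the summands of (9) are meromorphic in $x$.

The equation $f''=Vf$ has the positive solution $e^G$. By Sturm comparison, $V$ does not tend to $-\infty$ at an infinite end of $J$. With (10), this shows that $V$ is bounded below on $J$.

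*Step 3. Finite endpoints.* Let $l$ be a finite endpoint of $J$, and let $\nu(\nu+1)/(x-l)^2$ be the principal part of $V$ there, with $\nu\ge0$. For $(\varepsilon,s)\in\Sigma$ write $h^{\varepsilon,s}=\sum_{n\ge m}h_nt^n$ with $h_m\not\equiv0$. The equation in $x$ gives

$$nh_n+(x-\varepsilon y-s)\,\partial_xh_n=L_xh_{n-1}. \tag{11}$$

Hence $h_m=c(y)(x-\varepsilon y-s)^{-m}$. For generic $y$ this is finite and non-zero at $x=l$.

If $f$ has a pole of exact order $i$ at $l$, with $0\le i<\nu$, then $Lf$ has a pole of exact order $i+2$. By (11) and induction, $h_{m+i}$ has a pole of exact order $i$ for $0\le i\le\nu$. So the coefficient of $(x-l)^{-\nu}$ in $h^{\varepsilon,s}$ is non-zero and has order exactly $m+\nu$ in $t$.

By appendix 1, $K\to0$ as $x\to l$. Each summand of (9) therefore has the form $t^{-1/2}e^{-(x-\varepsilon y-s)^2/4t}h^{\varepsilon,s}$ and solves the equation in $x$, so its Laurent series at $l$ has no terms below $(x-l)^{-\nu}$, by the indicial equation. The coefficient of $(x-l)^{-\nu}$ in that summand is thus $t^{-1/2}e^{-(l-\varepsilon y-s)^2/4t}$ times the coefficient just found. These coefficients must cancel in the sum.

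By the fact in step 1, cancellation is possible only between summands whose exponents agree at $x=l$. The only partner of $(\varepsilon,s)$ is $(-\varepsilon,2l-s)$. So $\Sigma$ is invariant under $(\varepsilon,s)\mapsto(-\varepsilon,2l-s)$, and partners have the same $m$.

Two finite endpoints would make the finite set $\Sigma$ invariant under a non-zero translation of $s$. Thus $J$ is unbounded, and we may assume that $J=\mathbb R$ or $J=(0,\infty)$.

Let $J=(0,\infty)$. Then $(-1,0)\in\Sigma$, with $m=0$. For this summand, (11) and its mirror image show that $h_0$ is a non-zero constant, and that

$$h_1+(x+y)\partial_xh_1=-h_0V(x),\qquad h_1+(x+y)\partial_yh_1=-h_0V(y).$$

The function $h_1$ is a finite sum of rational functions of $x$ times analytic functions of $y$. So we may put $x=-y$ for generic $y$. This gives $V(-y)=V(y)$, and $V$ is even.

*Step 4. The three families.* Suppose that $A\ne0$. Since $J$ is unbounded and $V$ is bounded below, $A=\omega^2>0$. We may assume $B=0$, by translation on the line and by evenness on the half-line. Then (10), lemma 5(iii) and Oblomkov's theorem (D) give case (c).

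Suppose that $A=0$. Then $B=0$, by the lower bound on the line and by evenness on the half-line. Subtracting $V_0$ from both potentials, we may assume $L_0=\partial^2$. The space $\ker P$ is stable under $\partial^2$, so it consists of exponential polynomials. Since $P$ is rational, it is the direct sum of its parts belonging to the different exponentials $e^{kx}$.

No function $e^{kx}$, including $k=0$, lies in $\ker P$. Otherwise $P=\tilde P(\partial-k)$ with $L\tilde P=\tilde PL_0$, contrary to minimality. A non-zero part with $k\ne0$ would contain an eigenvector of $\partial^2$, that is, $e^{kx}$ itself. So $\ker P$ consists of polynomials and does not contain $1$. Stability under $\partial^2$ then shows that the degrees occurring in it are $1,3,\dots,2n-1$, where $n$ is the order of $P$. Minimality also makes $P$ unique.

On the half-line, uniqueness and the evenness of $V$ make $\ker P$ invariant under $x\mapsto-x$. It is therefore spanned by $x,x^3,\dots,x^{2n-1}$. Its Wronskian is a multiple of $x^{n(n+1)/2}$, which gives case (b).

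On the line, uniqueness makes $P$ real. Suppose that $n\ge1$, and put $f=P1\ne0$ and $g=P(x^2/2)$. Then $Lf=0$ and $Lg=f$, so $f^2=(fg'-f'g)'$. Since $\ker P$ consists of polynomials, the coefficient of $\partial^{n-i}$ in $P$ is $O(x^{-i})$ at infinity. Hence $fg'-f'g=O(x^{1-2n})$, and $\int_{\mathbb R}f^2=0$. This is impossible, so $n=0$ and we have case (a).

*Step 5. Sufficiency.* An additive constant in $V$ multiplies $K$ by an exponential of $t$, so we may choose it freely. In case (a), $K$ is Gaussian. In case (b),

$$K=\frac{\sqrt{xy}}{2t}\,e^{-(x^2+y^2)/4t}\,I_{\nu+1/2}\Big(\frac{xy}{2t}\Big),$$

and Bessel functions of half-integer order are elementary.

In case (c), rescale so that $\omega=1$, and let $L_0=\partial^2-x^2$. Let $\phi_n$ be the orthonormal Hermite functions, so that $L_0\phi_n=-(2n+1)\phi_n$. Let $P$ be the monic operator whose kernel is spanned by the $\phi_k$ with $k\in\sigma$. It has rational coefficients, and $LP=PL_0$ for a suitable additive constant. By lemma 5(ii), $P^*P$ and $PP^*$ act on solutions with eigenvalue $-(2n+1)$ as multiplication by

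$$q(n)=\prod_{k\in\sigma}2(n-k).$$

The potential is even, and has no real pole except possibly at $0$. Let $\nu\ge0$ be its index there.

The spectrum of $\mathcal L$ is discrete. Let $f$ be an eigenfunction with eigenvalue $-(2n+1)$, where $n$ is real. It is meromorphic. On the half-line it is the solution that behaves like $x^{\nu+1}$, so it has parity $(-1)^{\nu+1}$. In both cases $f$ is rapidly decreasing on $\mathbb R$, with its derivatives. Therefore $P^*f=c\phi_n$, with $c=0$ unless $n$ is a non-negative integer.

If $n\notin\sigma$, then $q(n)f=cP\phi_n$. If $n\in\sigma$, integration by parts along the real line, indented at $0$, gives $c=\int fP\phi_n=0$. Then $f\in\ker P^*$. But that kernel is spanned by the functions $e^{x^2/2}H_{\sigma\setminus\{k\}}/H_\sigma$, and contains no non-zero decaying function.

Conversely, each $P\phi_n$ with $n\notin\sigma$ is an eigenfunction, provided on the half-line that it has parity $(-1)^{\nu+1}$. Indeed, its Laurent series at $0$ starts with $x^{-\nu}$ or $x^{\nu+1}$, and the parity decides which. Integration by parts gives $\int_{\mathbb R}(P\phi_n)^2=q(n)$ for these $n$. Put

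$$N(t,x,y)=\sum_{n\notin\sigma}e^{-(2n+1)t}\,\frac{P\phi_n(x)\,P\phi_n(y)}{q(n)} .$$

Then $K=N$ on the line, and $K=N(t,x,y)-(-1)^\nu N(t,-x,y)$ on the half-line.

It remains to sum $N$. For $\sigma=\emptyset$ it is Mehler's kernel $M$. Otherwise, expand $1/q(n)$ in partial fractions. For $k\in\sigma$, factor $P=P_kD_k$ with $D_k=\partial-\phi_k'/\phi_k$. Then $N$ is a linear combination of the functions $P_{k,x}P_{k,y}N_k$, where

$$N_k=\sum_{n\ne k}e^{-(2n+1)t}\,\frac{D_k\phi_n(x)\,D_k\phi_n(y)}{n-k}=-\frac{2}{\phi_k(x)}\int_{-\infty}^x\phi_k(\xi)\,D_{k,y}M(t,\xi,y)\,d\xi .$$

The second equality follows from $(\phi_kD_k\phi_n)'=-2(n-k)\phi_k\phi_n$.

As a function of $\xi$, the integrand is a Gaussian times a polynomial. Its integral over $\mathbb R$ is $e^{-(2k+1)t}D_k\phi_k(y)=0$. So its primitive contains no error function, and is again that Gaussian times a polynomial. Hence $N$ is elementary. ∎

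**Proof of corollary 1** The stationary density of $Y$ is proportional to $e^{2G}$, and the process is not killed. So $e^G\in L^2(J)$ is fixed by $e^{t\mathcal L}$ and is an eigenfunction. In cases (a) and (b) there are no eigenfunctions. In case (c), step 5 shows that, for $\omega=1$, they are multiples of $P\phi_n$, that is, of $e^{-x^2/2}H_{\sigma\cup\{n\}}/H_\sigma$. This gives the stated drift. Conversely, that drift has a potential of type (c). ∎

## Appendix 3

We state here the published results used in appendix 2.

**(A)** (Kolchin–Ostrowski theorem; see Kolchin, 1968.) Let $k\subset k'$ be fields of characteristic zero with commuting derivations and the same constants. Let $\theta_i\in k'$ have all their first derivatives in $k$, and let the non-zero $\xi_j\in k'$ have all their logarithmic derivatives in $k$. Suppose that these elements are algebraically dependent over $k$. Then $k$ contains either a non-trivial linear combination of the $\theta_i$ with constant coefficients, or a non-trivial product of integer powers of the $\xi_j$.

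**(B)** (See Grothendieck, 1971.) Over an algebraically closed field of characteristic zero, a finite normal covering of a smooth variety that is unramified in codimension one is étale. A connected finite étale covering of a product of smooth connected varieties is dominated by a product of such coverings of the factors. The affine line has no non-trivial connected finite étale covering, and those of the multiplicative group are the power maps.

**(C)** (Rosenlicht, 1961.) An invertible regular function on a product of irreducible varieties over an algebraically closed field is a product of invertible regular functions on the factors.

**(D)** (Oblomkov, 1999.) Let $V=x^2+\mu+\sum_i\nu_i(\nu_i+1)/(x-x_i)^2$, with a finite sum and positive integers $\nu_i$. Suppose that, for every $\lambda$, all solutions of $f''-Vf=\lambda f$ are meromorphic on $\mathbb C$. Then $V=x^2+\mu-2(\log H_\sigma)''$ for some finite set $\sigma$.
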